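\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{On a Short Proof of the Robustness Transfer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A pretrained representation is typically reused for many tasks, so it matters how much of its adversarial robustness these tasks inherit. Nern, Raj, Georgi and Sharma bounded the gap between the adversarial and clean loss of a linear predictor by the empirical sensitivity of its representation. We give a self-contained proof of their theorem in three displayed estimates. The proof compares the gap with a quantile of the sensitivity score. It never forms an empirical loss and quotes no concentration inequality. As the quantile is the same for all tasks, the bound holds for all heads and losses at once, with a slightly smaller error term.
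\end{abstract}

\section{Introduction}

In linear probing, a pretrained representation is frozen and only a linear head is fitted to the downstream task. An attacker can then change the prediction only by moving the representation. The main theorem of Nern et al.~\citep[Thm.~1]{nern} makes this quantitative. It bounds the expected increase in loss under attack by the \emph{adversarial sensitivity (AS) score}, the sample average of the largest distance an attack can move the representation.

The original proof passes from the expected losses to their sample averages by the two-sided Hoeffding inequality. It then selects a worst perturbation for each sample point, applies a three-case lemma on matrix norms, and exchanges the selected perturbations for those defining the score. We avoid the passage through the sample losses altogether. Our contributions are as follows:
\begin{itemize}
\item we give a short proof of the bound (Theorem~\ref{thm:main}), using nothing beyond the Cauchy--Schwarz inequality and Taylor's formula. With no further argument, it also covers a head trained on the very sample that is used to compute the score.
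\item we show that the original theorem implies Hoeffding's inequality for i.i.d.\ variables (Proposition~\ref{prop:hoeffding}). Quoting that inequality thus amounts to quoting a special case of the theorem, which is why our proof does not do so.
\end{itemize}

\section{Related Work}

\textbf{Transfer Learning \& Robustness:} The closest work is~\citep{nern}, which contains the only earlier proof of the theorem that we know of. The statement is due to those authors, and so is the combination of Lipschitzness and Cauchy--Schwarz in~\eqref{eq:pointwise}. Nguyen et al.~\citep{nguyen} obtained a task-independent bound at the population level for stochastic representations, with sensitivity measured by KL divergence. Zhai et al.~\citep{zhai} bounded robust classification risk by a standard generalization term plus a term that needs only unlabeled data.

\textbf{Concentration:} The use of exponential moments is classical~\citep{chernoff,hoeffding}. Estimate~\eqref{eq:mgf} is Hoeffding's lemma~\citep{hoeffding}. We prove it by the familiar second-derivative argument~\citep[Lemma~2.2]{blm}, written without a change of measure. Inverting a quantile of one statistic is the classical way to build a one-sided confidence bound~\citep{clopper}. We claim none of these tools, only their arrangement into a direct proof and the uniformity that results.

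\section{Robustness Bound}\label{sec:bound}

Fix a representation $g:\R^d\to\R^r$, an arbitrary norm $\|\cdot\|$ on $\R^d$ and a radius $\epsilon>0$. Let $x_1,\dots,x_n$ be independent draws from an input distribution $\mathcal P$. The sensitivity at $x$ and the AS score are
\[
s(x):=\sup_{\|\delta\|<\epsilon}\|g(x+\delta)-g(x)\|_2,
\qquad
S:=\frac1n\sum_{i=1}^n s(x_i).
\]
For a head $W\in\R^{c\times r}$ with rows $W_j$, write $f=Wg$ and
\[
L_1(W):=\sum_j\|W_j\|_2,\qquad L_2(W):=\|W\|_2,\qquad L_\infty(W):=\max_j\|W_j\|_2 .
\]
Here $\|W\|_2$ may be read as either the Frobenius or the spectral norm.

\begin{definition}\label{def:task}
A \emph{task} consists of a conditional distribution of labels $y$ given $x$, a head $W$, a loss $\ell$, an index $\alpha\in\{1,2,\infty\}$ and constants $C_1,C_2>0$ such that
\[
|\ell(u,y)-\ell(u',y)|\le C_1\|u-u'\|_\alpha
\qquad\text{and}\qquad
0\le\ell(u,y)\le C_2
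\]
for all labels $y$ and all outputs $u,u'$ of $f$ on clean or perturbed inputs.
\end{definition}

With $x\sim\mathcal P$, the clean and adversarial losses of a task are
\[
\mathcal L(f):=\E\,\ell(f(x),y),
\qquad
\mathcal L_{\mathrm{adv}}(f):=\E\sup_{\|\delta\|<\epsilon}\ell(f(x+\delta),y).
\]
As in~\citep{nern}, these integrands and $s$ are taken to be measurable.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$. With probability at least $1-\rho$ over $x_1,\dots,x_n$, all tasks simultaneously satisfy
\[
\mathcal L_{\mathrm{adv}}(f)-\mathcal L(f)\ \le\ L_\alpha(W)\,C_1\,S+C_2\sqrt{\frac{\log(1/\rho)}{2n}} .
\]
\end{theorem}

The full proof is in Appendix~\ref{app:main}. Theorem~1 of~\citep{nern} is this inequality for one task fixed in advance, with the larger quantity $\log(\rho/2)/(-2n)=\log(2/\rho)/(2n)$ under the root.

\textbf{Proof sketch:} By definition, $S$ is at least its $\rho$-quantile $q$ with probability at least $1-\rho$. It therefore suffices to prove the bound with the number $q$ in place of $S$. With $K=L_\alpha(W)C_1$, we estimate $\E e^{-\lambda nKS}$ from below in terms of $q$ and from above in terms of the loss gap, and take logarithms.

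\textbf{Intuition:} A bounded loss can have a large expected gap only if many inputs are sensitive, and then the score is rarely small. The only way for a sample to mislead us is to have an unusually small score. This is a single event, whatever task is considered later.

\section{Necessity of Concentration}

The proof of Theorem~\ref{thm:main} contains one step of calculus. The next statement shows that any complete proof must do the work of Hoeffding's inequality in some form.

\begin{proposition}\label{prop:hoeffding}
Theorem~1 of~\citep{nern}, applied to a single ReLU unit, implies that
\[
\Prob\Big(\frac1n\sum_{i=1}^n Z_i<\E Z-t\Big)\le e^{-2nt^2}
\]
for all $t>0$ and all i.i.d.\ variables $Z,Z_1,\dots,Z_n$ with values in $[0,1]$.
\end{proposition}

The proof is in Appendix~\ref{app:hoeffding}. The proposition plays no part in proving Theorem~\ref{thm:main}.

\textbf{Proof sketch:} We place the input so that its sensitivity and its increase in loss both equal $Z$. Repeating the sample many times removes the extra factor $2$.

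\section{Discussion}

\textbf{Comparison of the proofs:} Both proofs rest on a Lipschitz estimate and an exponential moment, the latter sitting inside the cited inequality in~\citep{nern}. The original argument is already elementary, so the gain lies in the steps removed. We need no sample labels or sample losses, no second tail, no choice of maximizing perturbations, and no separate computation for each of the three norms. The resulting proof is shorter even though it includes the probabilistic estimate that the original cites.

\textbf{Significance:} The argument in~\citep{nern} needs $W$ to be fixed before the sample is drawn. Theorem~\ref{thm:main} allows the head and the loss to be chosen afterwards, with no complexity penalty. The representation must still be fixed in advance, so finetuning $g$ on the same sample is not covered. The finite-sample statement~\citep[Lemma~1]{nern} is the average over a dataset of the inequality $D\le Ks(x)$ in~\eqref{eq:pointwise}, which does not use boundedness. The separate classification criterion~\citep[Thm.~2]{nern} is a single application of Cauchy--Schwarz, and we do not revisit it.

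\textbf{Clarification:} We write suprema because maxima over an open ball need not exist. Further, the assumptions on $\ell$ are stated in~\citep{nern} on $f(\mathcal X)$, where $\mathcal X$ is the input space, and the proof there applies them to perturbed inputs too. Definition~\ref{def:task} makes this reading explicit. It cannot be dropped: for $\mathcal X=\{0\}$, $f(x)=g(x)=x$ and $\ell(u,y)=\mathbf 1\{u\ne0\}$, the gap is $1$, while the bound with $C_1=C_2=1$ would tend to $\epsilon$ as $n\to\infty$. If attacks are instead confined to $\mathcal X$, our proof applies unchanged.

\section{Conclusion}

The robustness transfer bound is a deterministic inequality between the loss gap and a quantile of the AS score. Proving it in this form takes three estimates, and shows that one unlabeled sample serves all downstream tasks that share its input distribution.

\begin{thebibliography}{9}

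\bibitem{nern}
L.~F. Nern, H.~Raj, M.~Georgi and Y.~Sharma.
On transfer of adversarial robustness from pretraining to downstream tasks.
In \emph{NeurIPS}, 2023. arXiv:2208.03835.

\bibitem{nguyen}
A.~T. Nguyen, S.~N. Lim and P.~Torr.
Task-agnostic robust representation learning.
arXiv:2203.07596, 2022.

\bibitem{zhai}
R.~Zhai, T.~Cai, D.~He, C.~Dan, K.~He, J.~Hopcroft and L.~Wang.
Adversarially robust generalization just requires more unlabeled data.
arXiv:1906.00555, 2019.

\bibitem{chernoff}
H.~Chernoff.
A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations.
\emph{Annals of Mathematical Statistics}, 23:493--507, 1952.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{blm}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
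Oxford University Press, 2013.

\bibitem{clopper}
C.~J. Clopper and E.~S. Pearson.
The use of confidence or fiducial limits illustrated in the case of the binomial.
\emph{Biometrika}, 26:404--413, 1934.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $q\in[0,\infty]$ be the least value with $\Prob(S\le q)\ge\rho$. The event $\{S\ge q\}$ has probability at least $1-\rho$ and does not depend on the task. It thus suffices to prove the bound for each task with $q$ in place of $S$.

Divide $\ell$ and $C_1$ by $C_2$, so that $C_2=1$, and put $K:=L_\alpha(W)C_1$. We may assume $K>0$ and $q<\infty$, as the claim is otherwise trivial. Let $D:=\sup_{\|\delta\|<\epsilon}\ell(f(x+\delta),y)-\ell(f(x),y)$. Its mean $\mu$ is the gap $\mathcal L_{\mathrm{adv}}(f)-\mathcal L(f)$.

Taking the $\alpha$-norm over $j$ in $|W_jv|\le\|W_j\|_2\|v\|_2$ gives $\|Wv\|_\alpha\le L_\alpha(W)\|v\|_2$; for the spectral norm this holds by definition. With $v=g(x+\delta)-g(x)$, Lipschitzness shows that no $\delta$ raises the loss by more than $Ks(x)$. Since $\delta=0$ is allowed and $0\le\ell\le1$,
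\begin{equation}\label{eq:pointwise}
0\le D\le\min\{1,\,Ks(x)\}.
\end{equation}
As $(\frac12-D)^2\le\frac14$, the function $M(\lambda):=\E e^{\lambda(1/2-D)}$ is smooth and $(\log M)''\le M''/M\le\frac14$. At $\lambda=0$, $\log M$ has value $0$ and slope $\frac12-\mu$, so Taylor's formula gives
\begin{equation}\label{eq:mgf}
\E e^{-\lambda D}=e^{-\lambda/2}M(\lambda)\le e^{-\lambda\mu+\lambda^2/8}.
\end{equation}
For $\lambda>0$, we use in turn the choice of $q$, independence, \eqref{eq:pointwise} and~\eqref{eq:mgf}:
\begin{equation}\label{eq:chain}
\rho\,e^{-\lambda nKq}\ \le\ \E e^{-\lambda nKS}\ =\ \big(\E e^{-\lambda Ks(x)}\big)^n\ \le\ \big(\E e^{-\lambda D}\big)^n\ \le\ e^{n(-\lambda\mu+\lambda^2/8)}.
\end{equation}
Taking logarithms gives $\mu\le Kq+\lambda/8+\log(1/\rho)/(\lambda n)$. At $\lambda=\sqrt{8\log(1/\rho)/n}$ this reads $\mu\le Kq+\sqrt{\log(1/\rho)/(2n)}$.
\end{proof}

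\subsection{Proof of Proposition~\ref{prop:hoeffding}}\label{app:hoeffding}

\begin{proof}
In dimension one, take $g(x)=\max\{x,0\}$, $W=1$, $\epsilon=1$ and $\ell(u,y)=\min\{|u|,1\}$, so that $L_\alpha(W)=C_1=C_2=1$. Let the input be $x=Z-1$. Then $g(x)=0$ and $\sup_{|\delta|<1}g(x+\delta)=Z$. Hence the gap is $\E Z$ and the score is $\frac1n\sum_iZ_i$.

Let $p_n$ denote the probability in the proposition. Theorem~1 of~\citep{nern} with $\rho=2e^{-2nt^2}$ gives $p_n\le2e^{-2nt^2}$ for every $n$, the case $\rho\ge1$ being trivial. If each of $k$ independent blocks of $n$ samples has mean below $\E Z-t$, so does their union. Therefore $p_n^k\le p_{kn}\le2e^{-2knt^2}$. Take $k$-th roots and let $k\to\infty$.
\end{proof}

\end{document}
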